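# A sharp memory threshold for distributed proximal gradient methods over fixed point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebrie's incremental and parallel methods for convex minimization over common fixed points of firmly nonexpansive mappings use a direction $d_{n+1}=-\nabla h+\beta_nd_n$ with $\beta_n\to0$. We determine how fast $\beta_n$ may instead tend to one. We assume that there is no inertial step, that the nonsmooth terms are Lipschitz, that the proximal parameter equals the effective step, and that the first agent's smooth term is strongly convex. The parameters are power laws: memory length $n^b$ with $0\le b<1$, effective step $n^{-c}$ with $0<c<1$, and Halpern weights $n^{-a}$ with $c<a\le\infty$, $a\ne1$. In an infinite-dimensional Hilbert space, the methods converge strongly on every such problem, from every start, if and only if $a<1$ or $b+c/2<1$. Otherwise they fail on smooth problems with condition number arbitrarily close to one. The iterates can tend to infinity at a polynomial rate, or stay bounded and converge weakly to a point that is not the solution.

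## 1 Introduction

In many networked problems, each of $M$ agents holds a private cost and a private constraint. A general model in a real Hilbert space $H$ is

$$
\text{minimize }\ \psi(x)=\sum_{i=1}^M\big(f_i(x)+h_i(x)\big)\quad\text{subject to }\ x\in S=\bigcap_{i=1}^M\operatorname{Fix}T_i, \tag{1}
$$

where $f_i$ is convex, $h_i$ is convex and smooth, and $T_i$ is firmly nonexpansive.

Building on Iiduka [2, 3], Gebrie [1] proposed an incremental and a parallel method for (1). Each agent moves along a conjugate gradient type direction

$$
d_{n+1}=-\nabla h_i(w_n)+\beta_nd_n \tag{2}
$$

with step $\lambda_n$. It then applies a proximal mapping and $T_i$, and averages the result with a Halpern anchor of weight $\alpha_n$. For bounded iterates, the theorems of [1] give three conclusions: $\limsup\psi(x_n)\le\min_S\psi$, weak cluster points solve (1), and the iterates converge weakly to the solution when $\psi$ is strictly convex.

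Iiduka and Yamada [4] introduced the direction (2) into the hybrid steepest descent method [5]. The convergence theorems known to us for this direction with general fixed point constraints, including [1, 2, 4, 6], assume $\beta_n\to0$. Condition (C7) of [1] even requires $\beta_n/\alpha_{n+1}\to0$. The memory is therefore switched off in the limit.

Much more memory is allowed in simpler settings. Without constraints, (2) is a heavy ball direction, for which constant and growing memory have both been analysed [7, 8]. Constant memory followed by a projection is treated in [9]. Momentum schemes of a different form, for minimization over the zeros of a monotone operator, are studied in [10].

We ask how far the restriction on $\beta_n$ in [1] can be relaxed. Suppose that the memory length $1/(1-\beta_n)$ grows like $n^b$ with $0\le b<1$. Suppose also that the effective step $\lambda_n/(1-\beta_n)$ decays like $n^{-c}$ with $0<c<1$, and that $\alpha_n$ is zero or a faster decaying power. The decisive condition turns out to be

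$$
n\Big(\alpha_n+\sqrt{\lambda_n(1-\beta_n)}\Big)\longrightarrow\infty. \tag{3}
$$

We set the inertial parameter of [1] to zero and match the proximal parameter to the effective step. We assume that the $f_i$ are Lipschitz and that $h_1$ is strongly convex. Our results are as follows.

- Under (3), both methods converge strongly, with no boundedness assumption (Theorem 1). In particular, the power-law anchor weights used in [1] permit every $b<1$. Without anchors, every $b<1-c/2$ is permitted.
- If $H$ is infinite-dimensional, $b\ge1-c/2$ and $\lim n\alpha_n$ is below an explicit positive number, all three conclusions of [1] can fail for bounded iterates. The iterates can also grow polynomially (Theorem 2). In these examples $f_i=0$, so they concern the algorithms of [1] themselves, with zero inertia.

The following heuristic, which the proofs do not use, explains (3). Let $\gamma$ be the effective step and $m$ the memory length. A component that turns by an angle $\varphi\gg1/m$ per iteration is damped by a firmly nonexpansive mapping at a rate of about $\varphi^2$. The averaged gradient damps it at a rate of only about $\gamma/(m\varphi)^2$. The sum of these rates can be as small as $\sqrt\gamma/m\approx\sqrt{\lambda(1-\beta)}$. Condition (3) says that the total damping dominates $1/n$, the rate at which the parameters change.

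Several ideas come from earlier work. Our energy combines the auxiliary sequence of heavy ball analysis [7] with a mixed term of the kind used for Hessian-driven damping [11]. Prescribing an orbit and then extending it to a mapping goes back at least to Genel and Lindenstrauss [12]. Goujaud, Taylor and Dieuleveut [13] interpolate an objective along a prescribed heavy ball orbit. Bauschke and Tung [14] use a Gaussian curve to separate weak from strong convergence. Here a mapping and an objective must be interpolated along the same orbit.

Section 2 lists the facts we need. Section 3 states the methods and proves the two theorems, and Section 4 gives examples. The lemmas are proved in the appendices.

## 2 Required facts from convex analysis

A mapping $T:H\to H$ is *firmly nonexpansive* if, for all $x,y\in H$,

$$\|Tx-Ty\|^2\le\|x-y\|^2-\|(x-Tx)-(y-Ty)\|^2 .$$

**Proposition 1** (see [15]). *Let $f$ be convex and $\ell$-Lipschitz, let $h$ be convex with $L$-Lipschitz gradient, and let $0<\gamma\le1/L$.*

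*(a) We have $\|\nabla h(x)-\nabla h(y)\|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle$. The mapping $\mathrm{Id}-\gamma\nabla h$ is nonexpansive. It is $(1-\gamma\mu)$-Lipschitz if $h$ is $\mu$-strongly convex.*

*(b) The mapping $\operatorname{prox}_{\gamma f}$ is firmly nonexpansive, and $y=\operatorname{prox}_{\gamma f}(s)$ exactly when $s-y\in\gamma\partial f(y)$. In that case $\|y-s\|\le\ell\gamma$ and $\|y-\operatorname{prox}_{\gamma'f}(s)\|\le\ell|\gamma-\gamma'|$ for $\gamma'>0$.*

*(c) If $y=\operatorname{prox}_{\gamma f}(w-\gamma\nabla h(w))$, then for every $x$,*

$$\|y-x\|^2\le\|w-x\|^2-(1-\gamma L)\|w-y\|^2-2\gamma\big((f+h)(y)-(f+h)(x)\big).$$

*(d) If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Proposition 2** ([16]). *Let $\rho_n\ge0$, $t_n\in(0,1]$ and $\sum t_n=\infty$. If $\rho_n\le(1-t_n)\rho_{n-1}+o(t_n)$, then $\rho_n\to0$.*

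**Proposition 3.** *Suppose that any two pairs $(o,\xi),(o',\xi')$ in a nonempty set $\Gamma\subset H\times H$ satisfy*

$$\langle\xi-\xi',o-o'\rangle\ge\|\xi-\xi'\|^2. \tag{4}$$

*Then there is a firmly nonexpansive bijection $T:H\to H$ with $T(o+\xi)=o$ for all $(o,\xi)\in\Gamma$.*

*Proof.* By (4), the mapping $o\mapsto o-2\xi$ is well defined and nonexpansive. The Kirszbraun–Valentine theorem [15] extends it to a nonexpansive $N:H\to H$. Then $A=(\mathrm{Id}-N)/2$ is monotone and continuous on $H$, hence maximally monotone. Take $T=(\mathrm{Id}+A)^{-1}$. ∎

**Proposition 4** (Wells [17]; see also [18]). *Let $E\subset H$, $\Theta:E\to\mathbb R$ and $G:E\to H$. Suppose that for all $x,y\in E$,*

$$|\Theta(y)-\Theta(x)-\langle G(x),y-x\rangle|\le\epsilon\|x-y\|^2,\qquad\|G(x)-G(y)\|\le\epsilon\|x-y\|.$$

*Then $\Theta$ extends to a differentiable function on $H$ whose gradient equals $G$ on $E$ and is $C\epsilon$-Lipschitz, where $C$ is an absolute constant.*

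We say that a smooth real function $s$ on a half-line has *order* $p$ if $s^{(j)}(t)=O(t^{p-j})$ as $t\to\infty$, for every $j\ge0$. Orders add under multiplication and are unchanged by shifts. If also $s(t)\asymp t^p$, then $1/s$ has order $-p$.

## 3 The methods and their memory threshold

**Assumption 1.** For each $i\in I=\{1,\dots,M\}$:

- **(A1)** $f_i:H\to\mathbb R$ is convex and Lipschitz.
- **(A2)** $h_i:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $h_1$ is $\mu$-strongly convex with $\mu>0$.
- **(A3)** $T_i:H\to H$ is firmly nonexpansive, and $S\neq\emptyset$.

Problem (1) then has a unique solution $x^*$.

**Condition 1.** Let $0\le b<1$, $0<c<1$, $a>c$ and $\hat n\ge1$. The parameters are

$$
\lambda_n=\frac{\hat\lambda}{(n+\hat n)^{b+c}},\qquad
\beta_n=1-\frac{\hat\beta}{(n+\hat n)^{b}},\qquad
\alpha_n=\frac{\hat\alpha}{(n+\hat n)^{a}},
$$

where $\hat\lambda,\hat\beta>0$ and $\hat\alpha\ge0$ are such that $\beta_n>0$ and $\alpha_n<1$ for $n\ge1$. We write $a=\infty$ when $\hat\alpha=0$.

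Under Condition 1, (3) holds exactly when $a<1$ or $b+c/2<1$. Define

$$
\delta_n=1-\frac{\beta_n\lambda_n}{\lambda_{n-1}},\qquad\gamma_n=\frac{\lambda_n}{\delta_n},\qquad m_n=\frac{1-\delta_n}{\delta_n}.
$$

Then $\delta_n\sim\hat\beta n^{-b}$. The *effective step* satisfies $\gamma_n\asymp n^{-c}$ and the *memory length* satisfies $m_n\asymp n^b$. As functions of a real variable $n$, these three quantities have orders $-b$, $-c$ and $b$.

Choose $x_1,u^{(i)},z_0^{(i)}\in H$ and put $d_1^{(i)}=-\nabla h_i(z_0^{(i)})$. At iteration $n$, agent $i$ turns an input $w_n^{(i)}$ into an output $o_n^{(i)}$ by

$$
\begin{aligned}
d_{n+1}^{(i)}&=-\nabla h_i(w_n^{(i)})+\beta_nd_n^{(i)},\\
y_n^{(i)}&=\operatorname{prox}_{\gamma_nf_i}\big(w_n^{(i)}+\lambda_nd_{n+1}^{(i)}\big),\\
o_n^{(i)}&=\alpha_nu^{(i)}+(1-\alpha_n)T_iy_n^{(i)}.
\end{aligned}\tag{5}
$$

**Algorithm 1 (incremental).** Use (5) with $w_n^{(1)}=x_n$, $w_n^{(i+1)}=o_n^{(i)}$ for $i<M$, and $x_{n+1}=o_n^{(M)}$.

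**Algorithm 2 (parallel).** Use (5) with $w_n^{(i)}=x_n$ for all $i$, and $x_{n+1}=\frac1M\sum_io_n^{(i)}$.

These are the algorithms of [1] with zero inertia, except that the proximal parameter is $\gamma_n$ instead of $\lambda_n$. To see why, put $p_n^{(i)}=\lambda_nd_{n+1}^{(i)}$. Then

$$
p_n^{(i)}=(1-\delta_n)p_{n-1}^{(i)}-\delta_n\gamma_n\nabla h_i(w_n^{(i)}). \tag{6}
$$

Thus $h_i$ acts with weight $\gamma_n$, and $f_i$ should receive the same weight. The change has no effect when all $f_i=0$.

### 3.1 Convergence below the threshold

In this subsection and in Appendix A, Assumption 1 and Condition 1 hold and $n$ is large. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$.

Write $\sum'$ for $\sum_{i\in I}$ in Algorithm 1, and for $\frac1M\sum_{i\in I}$ in Algorithm 2. Suppose that vectors $x,w^{(i)},o^{(i)},x^+$ obey the linear relations that the algorithm imposes on $x_n,w_n^{(i)},o_n^{(i)},x_{n+1}$. Telescoping in the first case, and convexity in the second, give

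$$
x^+-x={\sum}'\big(o^{(i)}-w^{(i)}\big),\qquad\|x^+\|^2-\|x\|^2\le{\sum}'\big(\|o^{(i)}\|^2-\|w^{(i)}\|^2\big). \tag{7}
$$

The same holds for the difference of two such families.

We compare the iterates with the equilibria of the method without memory. Let

$$N_n^{(i)}(w)=\alpha_nu^{(i)}+(1-\alpha_n)T_i\operatorname{prox}_{\gamma_nf_i}\big(w-\gamma_n\nabla h_i(w)\big).$$

Let $N_n$ be $N_n^{(M)}\circ\dots\circ N_n^{(1)}$ in Algorithm 1, and $\frac1M\sum_iN_n^{(i)}$ in Algorithm 2.

**Lemma 1.** *The mapping $N_n$ has a unique fixed point $\bar x_n$, and $\bar x_n\to x^*$ strongly. The inputs $\bar w_n^{(i)}$, proximal points $\bar y_n^{(i)}$ and outputs $\bar o_n^{(i)}$ arising in $N_n(\bar x_n)$ are bounded. With $\bar p_n^{(i)}=-\gamma_n\nabla h_i(\bar w_n^{(i)})$, we have*

$$\|\bar w_n^{(i)}-\bar w_{n-1}^{(i)}\|\le C/n,\qquad\|\bar p_n^{(i)}-\bar p_{n-1}^{(i)}\|\le C\gamma_n/n .$$

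Put $B_n=m_n^2+m_n$ and $\Lambda_n=1+m_n\gamma_n$. Define the errors

$$e_n=x_n-\bar x_n,\quad v_n=x_{n+1}-x_n,\quad e_n^{(i)}=w_n^{(i)}-\bar w_n^{(i)},\quad q_n^{(i)}=p_n^{(i)}-\bar p_n^{(i)},$$

and their weighted size

$$E_n=\Lambda_n\|e_n\|^2+B_n\|v_n\|^2+\frac{m_n}{\gamma_n}\sum_i\|q_n^{(i)}\|^2 .$$

Let $D_i(w,\bar w)=h_i(w)-h_i(\bar w)-\langle\nabla h_i(\bar w),w-\bar w\rangle$. For a constant $\chi\in(0,1]$ and $j\in\{n-1,n\}$, define

$$
U_{n,j}^{(i)}=m_n\Big[\langle w_j^{(i)}-\bar w_n^{(i)},p_j^{(i)}-\bar p_n^{(i)}\rangle+\gamma_nD_i(w_j^{(i)},\bar w_n^{(i)})+\frac{\|p_j^{(i)}-\bar p_n^{(i)}\|^2}{2\gamma_nL}\Big],
$$

$$
V_{n,j}=\tfrac12\|x_{j+1}-\bar x_n\|^2+\tfrac12B_n\|v_j\|^2+{\sum}'U_{n,j}^{(i)}-\chi\sqrt{\gamma_nB_n}\,\langle x_j-\bar x_n,v_j\rangle .
$$

Thus $V_{n,j}$ is the energy of iteration $j$, measured with the parameters and equilibrium of iteration $n$.

**Lemma 2.** *For every fixed $\chi\in(0,1]$:*

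*(a) $\|e_n^{(i)}\|^2+\|q_n^{(i)}\|^2\le CE_n/\Lambda_n$ for all $i$;*

*(b) $\kappa E_n\le V_{n,n}\le CE_n$;*

*(c) $V_{n,n-1}\le V_{n-1,n-1}+C(E_{n-1}+\Lambda_n)/n$.*

**Lemma 3.** *Let $F_n=\sum'f_i(y_n^{(i)})$, $\zeta_n=B_n(\gamma_{n-1}-\gamma_n)$ and*

$$r_n=\min\{\gamma_n,\ 1/m_n,\ \alpha_n+\sqrt{\gamma_n}/m_n\}.$$

*If $\chi$ is small enough, then*

$$V_{n,n}\le V_{n,n-1}-\kappa r_nE_n+\zeta_n(F_n-F_{n-1})+C(E_{n-1}+\Lambda_n)/n .$$

**Theorem 1.** *Let Assumption 1 and Condition 1 hold, and suppose that $a<1$ or $b+c/2<1$. Then, for all starting points and anchors, the sequences $\{x_n\}$ of Algorithms 1 and 2 converge strongly to $x^*$.*

*Proof.* The hypotheses give $r_n\to0$ and $nr_n\to\infty$. The function $\zeta$ has order $2b-c-1$, while $\Lambda_n\ge\kappa n^{b-c}$ and $b<1$. Hence

$$\zeta_n=o(\Lambda_n),\qquad\zeta_n-\zeta_{n-1}=o(\Lambda_n/n).$$

Since $\|y_n^{(i)}-\bar y_n^{(i)}\|\le\|e_n^{(i)}+q_n^{(i)}\|$, (A1) and Lemma 2(a) give $|F_n|\le C(1+E_n/\Lambda_n)$.

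Put $W_n=V_{n,n}-\zeta_nF_n$. By Lemma 2(b),

$$\kappa E_n-o(\Lambda_n)\le W_n\le CE_n+o(\Lambda_n). \tag{8}$$

By Lemmas 2(c) and 3,

$$W_n\le W_{n-1}-\kappa r_nE_n+C(E_{n-1}+\Lambda_n)/n .$$

Let $\rho_n=\max\{W_n,0\}/\Lambda_n$. Use (8) to bound $E_n$ from below and $E_{n-1}$ from above, and note that $\Lambda_{n-1}/\Lambda_n=1+O(1/n)$. We obtain

$$(1+\kappa r_n)\rho_n\le(1+C/n)\rho_{n-1}+C/n+o(r_n).$$

Since $1/n=o(r_n)$, this gives $\rho_n\le(1-\kappa r_n/2)\rho_{n-1}+o(r_n)$. Proposition 2 yields $\rho_n\to0$. By (8), $\|e_n\|^2\le E_n/\Lambda_n\to0$, and Lemma 1 completes the proof. ∎

### 3.2 Failure at and above the threshold

Now let $H$ be infinite-dimensional, and let Condition 1 hold with $a\ge1$ and $b+c/2\ge1$. Put

$$
k^*=b-\frac{1-c}{2}\ \ge\ \frac12,\qquad
\bar\alpha=\begin{cases}M\lim n\alpha_n&\text{for Algorithm 1},\\ \lim n\alpha_n&\text{for Algorithm 2}.\end{cases}
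$$

Suppose that $\bar\alpha<k^*$, and fix $k\in[0,k^*-\bar\alpha)$. We first prescribe an orbit of size $n^k$, and then find data that produce it.

Extend $\lambda_n$ and $\delta_n$ by their formulas to functions $\lambda(t)$ and $\delta(t)$. Let $\alpha(t)$ extend $1-(1-\alpha_n)^M$ for Algorithm 1, and $\alpha_n$ for Algorithm 2. Then $\alpha$ has order $-1$ and $t\alpha(t)\to\bar\alpha$.

**The curve.** Identify $L^2(\mathbb R)$ with a proper closed subspace of $H$. Let

$$\Phi(\sigma)=(2/\pi)^{1/4}e^{-(\,\cdot\,-\sigma)^2},\qquad X=\Phi',\qquad Z=X''+5X,$$

where primes denote derivatives in $\sigma$. With $K(\tau)=e^{-\tau^2/2}$, we have

$$\langle\Phi^{(i)}(\sigma+\tau),\Phi^{(j)}(\sigma)\rangle=(-1)^jK^{(i+j)}(\tau).$$

The correlations $K_V(\tau)=\langle V(\sigma+\tau),X(\sigma)\rangle$ are therefore

$$
K_\Phi=\tau K,\quad K_X=(1-\tau^2)K,\quad K_{X'}=(\tau^3-3\tau)K,\quad K_Z=(2+\tau^2-\tau^4)K. \tag{9}
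$$

At equal arguments, derivatives of $\Phi$ of opposite parity are orthogonal, and

$$
\|X\|=1,\qquad\|X'\|^2=3,\qquad\langle\Phi,X'\rangle=-1,\qquad\langle Z,X\rangle=2,\qquad\langle Z',X'\rangle=0. \tag{10}
$$

The last two identities are the reason for the choice of $Z$. A memory component along $Z$ pushes the iterate outward. The gradient that generates it lies along $Z'$, and so does not change the objective along the curve.

**The orbit.** If $k^*=1/2$, put $\nu=1/2$. Otherwise choose

$$\max\{1/2,\ b+c-1,\ k+\bar\alpha\}<\nu<k^*,$$

which is possible because $c<1$. In both cases

$$\tfrac12\le\nu\le k^*<b,\qquad b+c-1<\nu<\tfrac12(b+c),\qquad k+\bar\alpha<\nu .$$

Fix $\eta\in(0,1)$. For $\varphi_0,\mu_0>0$, define

$$
\varphi=\varphi_0t^{-\nu},\quad R=t^k,\quad\Pi=\frac{\mu_0\lambda}{\varphi},\quad P=\Pi R,\quad
\varepsilon=\frac{\delta+\dot P/P}{3\varphi}-\frac\varphi2,
$$

and let $\sigma(t)=\varphi_0t^{1-\nu}/(1-\nu)$, so that $\dot\sigma=\varphi$. Dots denote derivatives in $t$. The function $\varepsilon$ has negative order, and

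$$t\Pi|\varepsilon|\le\frac{\mu_0\hat\lambda\hat\beta}{3\varphi_0^2}\,t^{2(\nu-k^*)}+o(1).$$

Choose first $\varphi_0$ and then $\mu_0$ small. We obtain

$$
t\varphi\to\infty,\qquad t\Pi\to\infty,\qquad\Pi/\varphi\to0,\qquad\limsup_{t\to\infty}t\big(\varphi^2+\Pi|\varepsilon|\big)<\eta. \tag{11}
$$

Take $u\perp L^2(\mathbb R)$ with $\|u\|=\eta$. Evaluating $\Phi,X,Z$ at $\sigma(t)$, set

$$
o(t)=u+RX,\qquad x(t)=u+\big(1-\alpha(t-1)\big)RX,\qquad p(t)=-P\,(\Phi-\eta Z+\varepsilon X),
$$

$$
\xi(t)=x(t-1)+p(t)-o(t),\qquad g(t)=\frac{(1-\delta(t))p(t)-p(t+1)}{\mu_0\lambda(t)}. \tag{12}
$$

**Lemma 4.** *If $\eta$ is small enough and $t_0$ is large enough, the set $\{(0,0)\}\cup\{(o(t),\xi(t)):t\ge t_0\}$ satisfies (4).*

**Lemma 5.** *If $t_0$ is large enough, there is a differentiable $\Theta:H\to\mathbb R$ with $\nabla\Theta(0)=0$ and $\nabla\Theta(x(t))=g(t)-x(t)$ for all $t\ge t_0$. Its gradient is $C\eta$-Lipschitz, where $C$ is an absolute constant.*

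**Theorem 2.** *Let $H$ be infinite-dimensional and $M\ge1$, and consider either algorithm. Let Condition 1 hold with $a\ge1$, $b+c/2\ge1$ and $\bar\alpha<k^*$. Let $k\in[0,k^*-\bar\alpha)$ and $\epsilon>0$. Then there are data satisfying Assumption 1, with all $f_i=0$, $L/\mu\le1+\epsilon$ and $x^*=0$, and there are starting points and anchors, such that:*

*(a) if $k>0$, then $\|x_n\|/n^k\to1$;*

*(b) if $k=0$, then $\{x_n\}$ and all $\{y_n^{(i)}\}$ are bounded, $\{x_n\}$ converges weakly to a point other than $x^*$, and $\liminf\psi(x_n)>\psi(x^*)$.*

*Proof.* By Lemma 4 and Proposition 3, there is a firmly nonexpansive bijection $T$ with $T0=0$ and $T(o(t)+\xi(t))=o(t)$ for $t\ge t_0$. With $\Theta$ from Lemma 5, put

$$h(x)=\mu_0\big(\tfrac12\|x\|^2+\Theta(x)\big).$$

For small $\eta$, this function is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu=\mu_0(1-C\eta)$, $L=\mu_0(1+C\eta)$ and $L/\mu\le1+\epsilon$. Moreover, $\nabla h(0)=0$ and $\nabla h(x(t))=\mu_0g(t)$.

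Take $f_i=0$ and $u^{(i)}=u$ for all $i$. In Algorithm 2, give every agent the pair $(h,T)$ and the same initial point $z_0$. In Algorithm 1, give this pair to agent 1, and give the others $h_i=0$ and $T_i=\mathrm{Id}$. In both cases $x^*=0$, and the algorithm becomes

$$
d_{n+1}=-\nabla h(x_n)+\beta_nd_n,\qquad x_{n+1}=\alpha(n)u+(1-\alpha(n))\,T(x_n+\lambda_nd_{n+1}). \tag{13}
$$

Suppose that $x_n=x(n)$ and $\lambda_{n-1}d_n=p(n)$ for some $n\ge t_0$. By (6) and (12), $\lambda_nd_{n+1}=p(n+1)$. The argument of $T$ in (13) is then $o(n+1)+\xi(n+1)$, so $x_{n+1}=x(n+1)$. Thus the iteration follows the prescribed orbit once it reaches it.

Each step of (13) can be solved backward, because $T$ is bijective, $\alpha(n)<1$ and $\beta_n>0$. The second equation determines $x_n$ from $(x_{n+1},d_{n+1})$, and the first then determines $d_n$. So some pair $(x_1,d_1)$ leads to the orbit. Since $\nabla h$ is onto, $d_1=-\nabla h(z_0)$ for some $z_0$.

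We now have $x_n=x(n)$ for all large $n$, which gives (a). If $k=0$, then $x(t)$ and $p(t)$ are bounded, and hence so are the $y_n^{(i)}$. Translates of a function in $L^2(\mathbb R)$ tend weakly to zero, so $x_n\rightharpoonup u\ne0$. Finally, $\psi(x_n)-\psi(0)\ge\frac\mu2\|x_n\|^2$ and $\|x_n\|^2\to1+\eta^2$. This proves (b). ∎

**Corollary 1.** *Let $H$ be infinite-dimensional, let $M\ge1$, and let Condition 1 hold with $a\ne1$. For either algorithm, the following are equivalent. Statements (i)–(iii) refer to all data satisfying Assumption 1 and all starting points and anchors.*

*(i) The iterates converge strongly to $x^*$.*

*(ii) The iterates are bounded.*

*(iii) Whenever the iterates are bounded, their only weak cluster point is $x^*$.*

*(iv) $a<1$ or $b+c/2<1$.*

*Proof.* Theorem 1 gives (iv)⇒(i), and (i) implies (ii) and (iii). If (iv) fails, then $a>1$, so $\bar\alpha=0$. Theorem 2(a) then refutes (ii), and Theorem 2(b) refutes (iii). ∎

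## 4 Examples

**Example 1 (the role of the anchor).** Take $M=1$ and $c=1/2$, in infinite dimension.

- Without an anchor, convergence under Assumption 1 is guaranteed exactly for $b<3/4$. For $b=0.9$, the iterates can grow like $n^k$ for any $0<k<0.65$.
- The weights $\alpha_n=1/(2(n+1))$ are not summable, as condition (C1) of [1] requires. For $b=0.9$, they still allow growth like $n^k$ for any $0<k<0.15$.
- The weights $\alpha_n=(n+1)^{-0.99}$ restore strong convergence for every $b<1$.

**Example 2 (quadratic objectives hide the divergence).** In Theorem 2, the unconstrained minimizer is feasible and the objective is almost quadratic. Consider the exactly quadratic version. Let $M=1$, $f_1=0$, $\alpha_n=0$ and $T0=0$, and let $h(x)=\frac12\langle Qx,x\rangle$, where $Q$ is self-adjoint with spectrum in $[\mu,L]$.

Write $|p|^2=\langle Q^{-1}p,p\rangle$. Solving (6) for $x_n$ gives

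$$2\lambda_n\langle x_n,p_n\rangle\le(1-\delta_n)|p_{n-1}|^2-(1+\delta_n)|p_n|^2 .$$

Once $\gamma_nL\le1$, we also have $\lambda_n\|p_n\|^2\le\delta_n|p_n|^2$. Since $\|x_{n+1}\|\le\|x_n+p_n\|$ and $(1-\delta_n)/\lambda_n\le1/\lambda_{n-1}$, it follows that

$$\|x_{n+1}\|^2+|p_n|^2/\lambda_n\le\|x_n\|^2+|p_{n-1}|^2/\lambda_{n-1}.$$

The iterates are therefore bounded for all $b$ and $c$ in Condition 1. Tests on such quadratics cannot reveal the growth in Theorem 2(a).

## Conclusions

In the strongly convex setting without inertia, the requirement $\beta_n\to0$ can be relaxed a long way. For the power laws of Condition 1 with $a\ne1$, the exact limit in infinite dimension is (3). Without anchors, it says that the memory length must be $o(n\sqrt{\gamma_n})$.

We have not settled the borderline case $a=1$ with $b+c/2\ge1$ and $\bar\alpha\ge k^*$. Theorem 1 does not cover nonzero inertia or merely convex objectives. The examples of Theorem 2 use infinite dimension and a chosen start, and we leave the finite-dimensional threshold open.

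## Appendix A. Proofs of the lemmas in Subsection 3.1

### A.1 Proof of Lemma 1

By Proposition 1, each $N_n^{(i)}$ is nonexpansive and $N_n^{(1)}$ is $(1-\mu\gamma_n)$-Lipschitz. So $N_n$ is $(1-\mu\gamma_n/M)$-Lipschitz and has a unique fixed point. Since $\alpha_n=o(\gamma_n)$, we have $\|N_n^{(i)}x^*-x^*\|\le C\gamma_n$. Hence

$$\|\bar x_n-x^*\|\le\frac{M}{\mu\gamma_n}\|N_nx^*-x^*\|\le C,$$

and all the barred points are bounded.

On bounded sets, Proposition 1(b) gives

$$\|N_n^{(i)}w-N_{n-1}^{(i)}w\|\le C\big(|\alpha_n-\alpha_{n-1}|+|\gamma_n-\gamma_{n-1}|\big)\le C\gamma_n/n.$$

The contraction property then gives $\|\bar x_n-\bar x_{n-1}\|\le C/n$. The bounds on the increments of $\bar w_n^{(i)}$ and $\bar p_n^{(i)}$ follow.

For convergence, combine Proposition 1(c) at $x^*$, the firm nonexpansiveness of $T_i$, and the convexity of $\|\cdot\|^2$. Sum the results using (7) with $x^+=x=\bar x_n-x^*$. Writing $\mathcal G_i=f_i+h_i$, we get

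$$
{\sum}'\Big[(1-\gamma_nL)\|\bar w_n^{(i)}-\bar y_n^{(i)}\|^2+\|\bar y_n^{(i)}-T_i\bar y_n^{(i)}\|^2+2\gamma_n\big(\mathcal G_i(\bar y_n^{(i)})-\mathcal G_i(x^*)\big)\Big]\le C\alpha_n .
$$

Each $\mathcal G_i$ is Lipschitz on bounded sets, so both squared terms tend to zero. Consequently $\bar y_n^{(i)}-\bar x_n\to0$ and $\bar x_n-T_i\bar x_n\to0$. By Proposition 1(d), the weak cluster points of $\{\bar x_n\}$ lie in $S$. Dividing the inequality by $\gamma_n$ also gives $\limsup\psi(\bar x_n)\le\psi(x^*)$.

Since $\psi$ is continuous, some $g^*\in\partial\psi(x^*)$ satisfies $\langle g^*,s-x^*\rangle\ge0$ for all $s\in S$. Strong convexity gives

$$\tfrac\mu2\|\bar x_n-x^*\|^2\le\psi(\bar x_n)-\psi(x^*)-\langle g^*,\bar x_n-x^*\rangle .$$

The upper limit of the right side is at most zero. ∎

### A.2 Proof of Lemma 2

We omit the index $n$ where possible.

(a) Nonexpansiveness gives

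$$\|o^{(i)}-\bar o^{(i)}\|\le\|e^{(i)}+q^{(i)}\|. \tag{14}$$

So $\|e^{(i)}\|\le\|e\|+\sum_j\|q^{(j)}\|$ in both algorithms. The claim follows because $\Lambda\le Cm/\gamma$.

(b) Put

$$E'=m\gamma\|e\|^2+\frac m\gamma\sum_i\|q^{(i)}\|^2,\qquad A=\tfrac12\|e+v\|^2+\tfrac12B\|v\|^2,\qquad V^0=A+{\sum}'U^{(i)}_{n,n}.$$

Since $B$ is bounded away from zero, $E\asymp A+E'$. The bound on $\|e^{(i)}\|$ above gives $|\sum'U^{(i)}_{n,n}|\le CE'$. Hence $V^0\le CE$.

For the lower bound, (7) and (14) give

$${\sum}'\langle e^{(i)},q^{(i)}\rangle\ge\tfrac12\big(\|e+v\|^2-\|e\|^2\big)-\tfrac12{\sum}'\|q^{(i)}\|^2 .$$

Insert this into $V^0$ and use $B=m^2+m$. Since $D_1(w^{(1)},\bar w^{(1)})\ge\frac\mu2\|e\|^2$, we obtain

$$
V^0\ge\tfrac12\|e+(m+1)v\|^2+m{\sum}'\Big[\gamma D_i(w^{(i)},\bar w^{(i)})+\Big(\frac1{2\gamma L}-\frac12\Big)\|q^{(i)}\|^2\Big]\ge\kappa E'.
$$

Then $A\le V^0+CE'\le CV^0$, so $V^0\asymp E$. Finally, $|V_{n,n}-V^0|\le\sqrt\gamma\,E=o(E)$.

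(c) By (a), the scaled vectors

$$\sqrt\Lambda\,e^{(i)}_{n-1},\qquad\sqrt B\,v_{n-1},\qquad\sqrt{m/\gamma}\;q^{(i)}_{n-1}$$

have norm at most $C\sqrt{E_{n-1}}$. Apart from the terms $D_i$, the energy is a sum of inner products of these vectors with bounded coefficients.

By Lemma 1, replacing equilibrium $n-1$ by equilibrium $n$ moves each scaled vector by at most $C\sqrt\Lambda/n$. For the terms $D_i$, use

$$D_i(w,\bar w')-D_i(w,\bar w)=D_i(\bar w,\bar w')+\langle\nabla h_i(\bar w)-\nabla h_i(\bar w'),w-\bar w\rangle$$

and $m\gamma\le\Lambda$. The total change is at most $C(\sqrt{\Lambda E_{n-1}}/n+\Lambda/n^2)$.

Updating $m$, $\gamma$ and $B$ multiplies each term by $1+O(1/n)$. Together these estimates give (c). ∎

### A.3 Proof of Lemma 3

Fix $n$ and an agent $i$, and omit both indices. Let $\Delta$ denote the value at iteration $n$ minus the value at iteration $n-1$. Put $G=\nabla h(w)-\nabla h(\bar w)$, $U=U^{(i)}_{n,n}$ and $U^-=U^{(i)}_{n,n-1}$.

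*The memory step.* Equation (6) reads $q+m\Delta p=-\gamma G$. Expanding the inner products gives

$$-\gamma\langle e+m\Delta w,G\rangle=\langle e,q\rangle+B\langle\Delta w,\Delta p\rangle+m\big[\langle e,q\rangle-\langle e-\Delta w,q-\Delta p\rangle\big],$$

$$\gamma^2\|G\|^2=\|q\|^2+B\|\Delta p\|^2+m\big[\|q\|^2-\|q-\Delta p\|^2\big].$$

Convexity gives $D(w_n,\bar w)-D(w_{n-1},\bar w)\le\langle G,\Delta w\rangle$, and Proposition 1(a) gives $\|G\|^2\le L\langle G,e\rangle$. Adding the first identity to $1/(2\gamma L)$ times the second, we find

$$
U-U^-+\langle e,q\rangle+B\langle\Delta w,\Delta p\rangle+\frac{\|q\|^2+B\|\Delta p\|^2}{2\gamma L}\le-\frac\gamma2\langle G,e\rangle. \tag{15}
$$

*The proximal step and $T$.* Put $s_j=w_j+p_j$ and $t_j=Ty_j$. The subgradient inequalities at $y_n$ and $y_{n-1}$ give

$$\langle\Delta s-\Delta y,\Delta y\rangle\ge(\gamma_n-\gamma_{n-1})\Delta f(y).$$

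Also $\|\Delta t\|^2\le\|\Delta y\|^2-\|\Delta y-\Delta t\|^2$. Therefore

$$
\|\Delta t\|^2\le\|\Delta s\|^2-\tfrac12\|\Delta s-\Delta t\|^2+2(\gamma_{n-1}-\gamma_n)\Delta f(y). \tag{16}
$$

*The anchor step.* We have $\Delta o=(1-\alpha)\Delta t+\alpha\omega$, where $\omega=(1-\alpha_{n-1}/\alpha_n)(u-t_{n-1})$. If $\hat\alpha=0$, take $\omega=0$. It follows that

$$
(1+\alpha)\|\Delta o\|^2\le\|\Delta t\|^2+2\alpha\|\omega\|^2,\qquad(1-\alpha)(\Delta o-\Delta t)=\alpha(\omega-\Delta o). \tag{17}
$$

Write $\mathcal R=(E_{n-1}+\Lambda_n)/n$. Lemma 2(a) gives $\|\omega\|^2\le C(1+E_{n-1}/\Lambda_n)/n^2$. Since $\alpha B\le Cm\Lambda\le Cn\Lambda$, we have $\alpha B\|\omega\|^2\le C\mathcal R$.

*The inequality for one agent.* Combining (14)–(17) gives

$$
\tfrac12\big(\|o-\bar o\|^2-\|e\|^2\big)+\tfrac B2\big(\|\Delta o\|^2-\|\Delta w\|^2\big)+U-U^-\le-\mathcal D+\zeta\,\Delta f(y)+C\mathcal R,
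$$

where

$$
\mathcal D=\frac\gamma2\langle G,e\rangle+\Big(\frac1{2\gamma L}-\frac12\Big)\big(\|q\|^2+B\|\Delta p\|^2\big)+\frac B4\|\Delta s-\Delta t\|^2+\frac{\alpha B}2\|\Delta o\|^2 .
$$

Now $\Delta o-\Delta w=(\Delta o-\Delta t)+(\Delta t-\Delta s)+\Delta p$. The second part of (17) therefore gives

$$\mathcal D\ge\kappa\Big(\gamma\langle G,e\rangle+\frac{\|q\|^2}\gamma+B\|\Delta o-\Delta w\|^2+\alpha B\|\Delta w\|^2\Big)-C\mathcal R .$$

*Summation over the agents.* Apply (7) to the errors and to the increments. In particular, $v_n-v_{n-1}=\sum'(\Delta o^{(i)}-\Delta w^{(i)})$. For agent 1, we have $\Delta w=v_{n-1}$ and $\langle G,e\rangle\ge\mu\|e_n\|^2$. Without its $\chi$ terms, the difference $V_{n,n}-V_{n,n-1}$ is thus at most

$$
-\kappa\Big(\gamma\|e_n\|^2+\frac1\gamma\sum_i\|q^{(i)}\|^2+B\|v_n-v_{n-1}\|^2+\alpha B\|v_{n-1}\|^2\Big)+\zeta(F_n-F_{n-1})+C\mathcal R, \tag{18}
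$$

where $\kappa$ does not depend on $\chi$. The $\chi$ terms contribute

$$
-\chi\sqrt{\gamma B}\,\big(\langle e_n,v_n-v_{n-1}\rangle+\|v_{n-1}\|^2\big)\le\frac\chi2\big(\gamma\|e_n\|^2+B\|v_n-v_{n-1}\|^2\big)-\chi\sqrt{\gamma/B}\;B\|v_{n-1}\|^2 .
$$

For $\chi\le\min\{1,\kappa\}$, the positive part is absorbed by (18). Finally,

$$\frac\gamma\Lambda\ge\frac12\min\Big\{\gamma,\frac1m\Big\},\qquad\sqrt{\frac\gamma B}\asymp\frac{\sqrt\gamma}m,\qquad\|v_n\|^2\le2\|v_{n-1}\|^2+2\|v_n-v_{n-1}\|^2 .$$

The remaining negative terms are therefore at most $-\kappa r_nE_n$, with a new $\kappa>0$. ∎

## Appendix B. Proofs of the lemmas in Subsection 3.2

In this appendix, $C$ is an absolute constant. The threshold $t_0$ and the ordinary Landau symbols may depend on all the parameters.

Let $w$ be a positive multiple of a power of $t$. For a curve $v$, write $v=\mathcal O(w)$ if, for all large $t$,

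$$\|v(t)\|\le Cw(t)\quad\text{and}\quad\|\dot v(t)\|\le Cw(t)\varphi(t).$$

Differentiating $\Phi^{(j)}(\sigma(t))$ produces a factor $\varphi$. Differentiating a scalar coefficient lowers its order by one, and $1/t=o(\varphi)$ by (11). We use these two facts in the Taylor expansions below.

For $s\le t$, put $\tau=\sigma(t)-\sigma(s)$ and $\hat\tau=\min\{1,\tau\}$. Functions without an argument are evaluated at $t$. Note that $\tau\ge\varphi\,(t-s)$. If $v=\mathcal O(w)$ and $t/2\le s\le t$, then

$$\|v(t)-v(s)\|\le Cw(t)\hat\tau. \tag{19}$$

### B.1 Proof of Lemma 4

Taylor's formula gives $x(t-1)=x-\dot x+\mathcal O(R\varphi^2)$. Also $x-o=-\alpha(t-1)RX$. Using (11) and $t\alpha(t)\to\bar\alpha$, we obtain

$$
\xi=R\Big[-\varphi X'-\Pi\Phi+\eta\Pi Z-\frac{k+\bar\alpha}{t}X\Big]+\mathcal O(\eta R/t). \tag{20}
$$

In particular $\xi=\mathcal O(R\varphi)$. Note also that $\xi\perp u$.

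*Pairs involving the origin.* By (10) and (20), $\langle\xi,o\rangle=2\eta\Pi R^2+O(R^2/t)$ and $\|\xi\|^2=O(R^2/t)$. Since $t\Pi\to\infty$, for large $t$ we have

$$\langle\xi,o\rangle-2\|\xi\|^2\ge\eta\Pi R^2. \tag{21}$$

This proves (4) when one pair is $(0,0)$. It remains to show, for $t_0\le s<t$, that

$$J:=\langle\xi(t)-\xi(s),o(t)-o(s)\rangle-\|\xi(t)-\xi(s)\|^2\ge0 .$$

*Pairs with $s\le t/2$.* By (21) at $s$ and at $t$,

$$J\ge\eta\Pi R^2-|\langle\xi(t),o(s)\rangle|-|\langle\xi(s),o(t)\rangle| .$$

By (12), both inner products are finite sums of derivatives of $K$ with polynomially bounded coefficients. The arguments have absolute value at least $\sigma(t-1)-\sigma(t/2)\asymp t^{1-\nu}$. So both products decay faster than every power of $t$, and $J\ge0$ for large $t_0$.

*Pairs with $t/2<s<t$.* A term $\theta RV$ of (20), with scalar coefficient $\theta$, contributes

$$(\theta_tR_t^2+\theta_sR_s^2)K_V(0)-R_sR_t\big(\theta_tK_V(\tau)+\theta_sK_V(-\tau)\big) \tag{22}$$

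to $\langle\xi(t)-\xi(s),o(t)-o(s)\rangle$. Here subscripts denote arguments. Call the four contributions $J_1,\dots,J_4$, in the order of (20). By (11) and (19),

$$J\ge J_1+J_2+J_3+J_4-C\eta R^2\hat\tau^2/t. \tag{23}$$

The first two correlations are odd, so (9) gives

$$J_1=R_sR_t(\varphi_s-\varphi_t)\,\tau(3-\tau^2)K(\tau),\qquad J_2=R_sR_t(\Pi_t-\Pi_s)\,\tau K(\tau).$$

Since $\dot\varphi=-\nu\varphi/t$, we have $\nu\tau/t\le\varphi_s-\varphi_t\le\nu\tau/s$. Also $|\Pi_t-\Pi_s|\le C(\Pi/\varphi)\tau/t$. Thus, uniformly in $s$,

$$|J_1|\le CR^2/t,\qquad J_2=o(R^2\hat\tau^2/t).$$

For $J_3$ and $J_4$ the correlation is even, and (22) equals

$$K_V(0)(\theta_tR_t-\theta_sR_s)(R_t-R_s)+R_sR_t(\theta_s+\theta_t)\big(K_V(0)-K_V(\tau)\big). \tag{24}$$

In both cases $\theta=o(\varphi)$. The first summand of (24) has absolute value at most $C|\theta|R^2\tau^2/(t\varphi)^2$, which is $o(R^2\tau^2/t)$. For the second summand, use

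$$K_Z(0)-K_Z(\tau)>0\quad(\tau>0),\qquad0\le1-K_X(\tau)\le\tfrac32\tau^2. \tag{25}$$

The first inequality follows from $2+\tau^2\le2e^{\tau^2/2}$, and the second from $\|X\|=1$ and $\|X'\|^2=3$.

Put $d=\nu-k-\bar\alpha>0$. Choose $\tau_0\in(0,1)$ so that

$$\nu(3-\tau^2)K(\tau)-3(k+\bar\alpha)\ge d\qquad\text{for }0\le\tau\le\tau_0 .$$

Suppose first that $\tau\le\tau_0$. Then $s/t\to1$ uniformly, since $t\varphi\to\infty$. The formula for $J_1$ and (23)–(25) give

$$J\ge\frac{R^2\tau^2}{t}\Big[\nu(3-\tau^2)K(\tau)-3(k+\bar\alpha)-C\eta-o(1)\Big].$$

This is nonnegative if $C\eta\le d/2$ and $t_0$ is large.

Suppose next that $\tau>\tau_0$. Every term on the right of (23) other than $J_3$ is $O(R^2/t)$. On the other hand, $J_3\ge\kappa\eta\Pi R^2$ for some $\kappa>0$ independent of $s$ and $t$. For $\tau\le2$, this follows from (24), (25) and $t\Pi\to\infty$. For $\tau\ge2$, it follows from (22), because $K_Z(\tau)\le0$. Since $t\Pi\to\infty$, we again have $J\ge0$ for large $t_0$. ∎

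### B.2 Proof of Lemma 5

Write $Y=\Phi-\eta Z+\varepsilon X$, so that $p=-PY$. Primes on $Y$ denote derivatives in $\sigma$ with $\varepsilon$ held fixed. Then

$$-\dot p=\dot PY+P\varphi Y'+P\dot\varepsilon X,\qquad-\ddot p=P\varphi^2Y''+O(P\varphi/t).$$

The third derivative of $p$ is $O(P\varphi^3)=O(P\varphi/t)$. Expand $p(t+1)$ in (12) and use $\mu_0\lambda=P\varphi/R$. This gives

$$
g=R\Big[Y'+\frac{\delta+\dot P/P}{\varphi}\,Y+\frac{\dot\varepsilon}{\varphi}\,X+\frac\varphi2\,Y''\Big]+O(R/t), \tag{26}
$$

where the remainder has derivative $O(R\varphi/t)$.

Put $G=g-x$. We have $Y'=X-\eta Z'+\varepsilon X'$. The function $\varepsilon$ and the last three coefficients in (26) have negative order. Since also $\|u\|=\eta\le\eta R$,

$$G=\mathcal O(\eta R). \tag{27}$$

By (10),

$$\langle Y',X'\rangle=3\varepsilon,\qquad\langle Y,X'\rangle=-1,\qquad\langle Y'',X'\rangle=3,\qquad\langle X,X'\rangle=\langle x,X'\rangle=0 .$$

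The definition of $\varepsilon$ therefore gives the cancellation

$$\langle G,X'\rangle=R\Big[3\varepsilon-\frac{\delta+\dot P/P}{\varphi}+\frac{3\varphi}2\Big]+O(R/t)=O(R/t).$$

Now $\dot x=(\dot R+O(R/t^2))X+(1-\alpha(t-1))R\varphi X'$. With (27), this yields

$$|\langle G,\dot x\rangle|\le C\eta R\dot R+O(R^2t^{-1-\nu}).$$

Define $\vartheta(t)=\int_{t_0}^t\langle G,\dot x\rangle\,dr$. Since $R$ is nondecreasing, for large $t_0$ we have

$$|\vartheta(t)|\le C\eta R(t)^2\qquad(t\ge t_0). \tag{28}$$

This includes the case $k=0$.

Assign the value $\vartheta(t)$ and the gradient $G(t)$ to the point $x(t)$. Assign the value $0$ and the gradient $0$ to the origin. We verify the hypotheses of Proposition 4 with $\epsilon=C\eta$.

For $s<t$, the distance from $X(\sigma(t))$ to the line spanned by $X(\sigma(s))$ is $\sqrt{1-K_X(\tau)^2}$. By (9), this is at least $\hat\tau/C$. Hence

$$\|x(t)-x(s)\|\ge R(t)\hat\tau/C,\qquad R(t)/2\le\|x(t)\|\le2R(t). \tag{29}$$

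In particular, the assigned points are distinct.

If $\tau\ge1$, or if one of the two points is the origin, the required inequalities follow directly from (27)–(29).

If $\tau<1$, then $s\ge t/2$ for large $t_0$. By (19) and (27), $\|G(r)-G(r')\|\le C\eta R\tau$ for all $r,r'\in[s,t]$. Also $\int_s^t\|\dot x\|\,dr\le CR\tau$. For $r'\in\{s,t\}$, it follows that

$$
\big|\vartheta(t)-\vartheta(s)-\langle G(r'),x(t)-x(s)\rangle\big|=\Big|\int_s^t\langle G(r)-G(r'),\dot x(r)\rangle\,dr\Big|\le C\eta R^2\tau^2 .
$$

By (29), the required inequalities hold in this case too. Proposition 4 now provides $\Theta$. ∎
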